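# Oracle complexities of sparse PCA with small and with fixed penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the products with a covariance matrix $0\preceq\Sigma\preceq I$ needed to find an $\epsilon$-stationary point of $\ell_1$-penalized principal component analysis that is no worse than a given starting point. Let $n$ be the dimension, $\mu\le1$ the penalty, and $\ell=\mu\sqrt n$. For one component and $\epsilon\le\ell\le1$, we give a randomized accelerated method that uses $\tilde O(\ell^{3/2}\epsilon^{-2})$ products. Up to logarithmic factors, no randomized algorithm does better, provided that $\epsilon$ is small, $\ell/\epsilon$ is at least polylogarithmic in $1/\epsilon$, and $n$ is at least polynomial in $1/\epsilon$.

For a fixed penalty, the exponent of $\epsilon$ drops. With $r$ components, $O((r/\mu)^{10/3}\epsilon^{-2/3}\log^{1/3}n)$ products suffice with constant probability. With one component, an exact stationary point can be found with a number of products that depends only on $\mu$. The fixed-penalty methods use exhaustive search between oracle calls, and we do not claim that they are optimal.

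## 1. Introduction

We consider sparse principal component analysis (PCA),
$$
\min_{X\in \mathrm{St}(n,r)}\ \varphi(X):=-\operatorname{tr}(X^\top\Sigma X)+h(X),\qquad h(X)=\mu\|X\|_1, \tag{1.1}
$$
where $\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I\}$, $0\preceq\Sigma\preceq I$ and $0<\mu\le1$. For $r=1$, the Lipschitz constant of $h$ is $\ell:=\mu\sqrt n$.

This is the standard test problem of nonsmooth manifold optimization. Deng, Hu, Wu and Wen [1] proved an $O(\epsilon^{-3})$ oracle bound for an augmented Lagrangian method, with (1.1) as their main application. Proximal and splitting methods reach $O(\epsilon^{-2})$ [2, 3]. These analyses treat the quadratic as an arbitrary smooth function. Yet at $\mu=0$, the Lanczos method maximizes the quadratic to accuracy $\epsilon$ with $\tilde O(\epsilon^{-1/2})$ products. This gap leads to the question:

*How many products with $\Sigma$ does sparse PCA need, and how does the answer depend on the penalty?*

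We require the output to be no worse than a given starting point. Without such a requirement, even a bottom eigenvector would be an acceptable answer at $\mu=0$. Our results are as follows.

- **Acceleration for small penalties.** For $r=1$ and $\epsilon\le\ell\le1$, a randomized method needs $\tilde O(\ell^{3/2}\epsilon^{-2})$ products (Theorem 3.3). This interpolates between $\epsilon^{-1/2}$ at $\ell=\epsilon$ and $\epsilon^{-2}$ at $\ell=1$. After a Lanczos start, the method does $O(n)$ extra work per product.
- **A matching lower bound.** For $r=1$, small $\epsilon$, $\epsilon\,\mathrm{polylog}(1/\epsilon)\le\ell\le1$ and $n\ge\mathrm{poly}(1/\epsilon)$, every randomized algorithm needs $\tilde\Omega(\ell^{3/2}\epsilon^{-2})$ products (Theorem 5.1). The algorithm knows $h$ and has unlimited computing power. The bound holds for the weaker KKT criterion of [1].
- **Smaller exponents for fixed penalties.** For fixed $r$ and $\mu$, a randomized method needs $\tilde O(\epsilon^{-2/3})$ products (Theorem 4.3). For $r=1$, a deterministic method finds an exact stationary point with a number of products independent of $n$ (Theorem 4.5). Both methods solve nonconvex auxiliary problems globally, so these are oracle bounds only.

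For one component, the worst-case cost is therefore not monotone in $\mu$. It rises to about $\epsilon^{-2}$ at $\mu=n^{-1/2}$ and is bounded when $\mu$ is constant.

### 1.1 Related works

The bound of [1] was extended to the classical dual step in [4]. ManPG [2] takes $O(\epsilon^{-2})$ outer iterations. The ADMM of [3] attains this order in a single loop for a class that includes (1.1) with $r=1$. The generalized power method [5] exploits concavity of the quadratic, as does our Lemma 4.1.

The usual descent analysis gives $O(\Delta\epsilon^{-2})$ for an initial gap $\Delta$, and a spectral start gives $\Delta=O(\ell)$. Theorem 3.3 gains a further factor $\sqrt\ell$. Accelerating inside a proximal point loop is a known device [6]. What makes it work here is that the proximal subproblem on the sphere has an exact convex relaxation, even when the proximal weight is only $O(\ell)$.

Carmon, Duchi, Hinder and Sidford [7] proved an $\Omega(\epsilon^{-2})$ bound for smooth functions, using chains hidden by random rotations. Hamaguchi, Marumo and Takeda [8] obtained this order for deterministic algorithms and a quadratic over a known polytope. Their result is the closest to our lower bound, but it does not cover randomized methods such as Lanczos, the sphere, or the dependence on $\ell$.

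Since the $\ell_1$ norm is not rotation invariant, we hide sparse vectors in Gaussian noise. Gaussian conditioning and truncated likelihood ratios come from the PCA lower bound of Simchowitz, El Alaoui and Recht [9]. The idea that a weak nonnegative spike stays hidden is suggested by message passing [10]. Lengthening a nonconvex chain by inserting quadratic chains follows [11].

Section 4 combines random probing in the style of [12], a screening rule in the style of [13], and Ekeland's perturbation argument. Lemma 4.4 is a form of Martínez's uniqueness theorem for local nonglobal minimizers on a sphere [14].

**Table 1.** Oracle bounds for (1.1).

| Result | Setting | Bound |
|---|---|---|
| ManIAL [1] | fixed $r,\ell$ | $O(\epsilon^{-3})$ |
| ManPG [2]; ADMM [3] for $r=1$ | fixed $r,\ell$ | $O(\epsilon^{-2})$ |
| Theorems 3.3 and 5.1 | $r=1$, range of Theorem 5.1 | $\tilde\Theta(\ell^{3/2}\epsilon^{-2})$ |
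| Theorem 4.3 | fixed $r,\mu$ | $\tilde O(\epsilon^{-2/3})$ |
| Theorem 4.5 | $r=1$, fixed $\mu$ | $O(1)$ |

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for $n\times r$ matrices, and spectral for linear operators. The letters $c,C$ and the constants in $O(\cdot)$ are absolute unless a parameter is declared fixed. A tilde hides powers of $\log(n/\epsilon)$. The map $\mathrm{clip}_t$ projects each coordinate onto $[-t,t]$, so $\mathrm{prox}_h=\mathrm{id}-\mathrm{clip}_\mu$. We write $P_X$ for projection onto the tangent space at $X$.

## 2. Preliminaries

### 2.1 Stationary points and the oracle

**Definition 2.1.** A point $X\in\mathrm{St}(n,r)$ is *$\epsilon$-stationary* if $\|P_X(-2\Sigma X+Z)\|\le\epsilon$ for some $Z\in\partial h(X)$. As in [1], it is an *$\epsilon$-KKT point* if there are $Y,Z$ with
$$
\|P_X(-2\Sigma X+Z)\|\le\epsilon,\qquad \operatorname{dist}(Z,\partial h(Y))\le\epsilon,\qquad \|X-Y\|\le\epsilon .
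$$

The first notion implies the second. Our upper bounds use the first, and our lower bound uses the second.

An algorithm receives $n,r,\mu,\epsilon$ and a starting point. It accesses $\Sigma$ only through exact, adaptively chosen products $v\mapsto\Sigma v$. One gradient costs $r$ products.

### 2.2 Known results

**(F1)** [15] For $0<\eta\le1$ and $0<\beta\le1/2$, Lanczos with a random start uses $O(\eta^{-1/2}\log(n/\beta))$ products. With probability at least $1-\beta$, it returns a unit vector $\hat x$ with $\hat x^\top\Sigma\hat x\ge\lambda_{\max}(\Sigma)-\eta$.

**(F2)** [16, Theorem 10.42] Consider an $L$-smooth, $s$-strongly convex function plus a proper closed convex function. After $j$ steps, accelerated proximal gradient has gap at most $(1-\sqrt{s/L})^j(\Delta_0+\frac s2\|x_0-x^*\|^2)$, where $\Delta_0$ is the initial gap.

**(F3)** [17, Chapter 9] Let $B$ be $d\times d'$ with independent $N(0,1/d)$ entries. If $0<\eta<1$ and $d\ge C\eta^{-2}s\log(ed'/s)$, then with probability at least $1-2e^{-c\eta^2d}$,
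$$
|\langle Ba,Ba'\rangle-\langle a,a'\rangle|\le\eta\|a\|\|a'\|\quad\text{for all $s$-sparse }a,a'. \tag{2.1}
$$
If $d'=d$, then $\|B\|\le3$ with probability at least $1-e^{-d/2}$.

**(F4)** The unit sphere of $\mathbb R^D$ has a $\frac12$-net of size at most $5^D$. A uniform unit vector $u\in\mathbb R^d$ satisfies $\mathbb P(\langle e,u\rangle>t)\le \exp(-dt^2/2)$ for every unit $e$ and $t>0$.

## 3. An accelerated method for small penalties

In this section $r=1$ and $0<\epsilon\le\ell\le1$. The oracle bound holds for every known convex $\ell$-Lipschitz function $h$. Let $\mathbb B$ be the unit ball and $N_{\mathbb B}$ its normal cone.

### 3.1 Algorithm

**Algorithm 1.** The input is a unit vector $x^0$ and $\beta\in(0,1/2]$.

1. Compute $\hat x$ by (F1) with $\eta=\ell$. Set $M=(\hat x^\top\Sigma\hat x+\ell)I-\Sigma$ and $\sigma=17\ell$. Let $x^1$ be whichever of $x^0,\hat x$ has the smaller objective.
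2. For $k=1,2,\dots$, put $\psi_k(x)=x^\top Mx+h(x)+\sigma\|x-2x^k\|^2$. Find $x^{k+1}\in\mathbb B$ with
$$
\psi_k(x^{k+1})\le\psi_k(x^k),\qquad \operatorname{dist}\big(0,\partial\psi_k(x^{k+1})+N_{\mathbb B}(x^{k+1})\big)\le\epsilon/2. \tag{3.1}
$$
Return $x^{k+1}$ if $8\sigma\|x^{k+1}-x^k\|\le\epsilon$.

We work on the event that Lanczos succeeds. Then $0\preceq M\preceq2I$ and $\hat x^\top M\hat x=\ell$. On the sphere, $x^\top Mx+h(x)$ equals $\varphi(x)$ plus a constant, and $h$ varies by at most $2\ell$. Hence
$$
\varphi(\hat x)-\min\varphi\le3\ell,\qquad x^\top Mx\le3\ell\ \text{ whenever }\|x\|=1,\ \varphi(x)\le\varphi(\hat x). \tag{3.2}
$$

### 3.2 Subproblem solver

**Lemma 3.1.** Condition (3.1) can be met with $O(\ell^{-1/2}\log(2/\epsilon))$ products.

*Proof.* The smooth part of $\psi_k$ is $34\ell$-strongly convex and $38$-smooth, and the initial gap on $\mathbb B$ is $O(1)$. By (F2), the stated number of steps gives a point with gap at most $c\epsilon^2$. Replace it by $x^k$ if $x^k$ is better.

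Now take one proximal gradient step with stepsize $1/38$. If this step has length $s$, it decreases $\psi_k$ by at least $19s^2$ and leaves a residual of at most $76s$. Thus (3.1) holds for small enough $c$. ∎

For $h=\mu\|\cdot\|_1$, each proximal step is soft thresholding followed by projection onto $\mathbb B$.

### 3.3 Convergence analysis

**Lemma 3.2.** Every $x^k$ is a unit vector, and $\varphi(x^{k+1})\le\varphi(x^k)-2\sigma\|x^{k+1}-x^k\|^2$ for $k\ge1$.

*Proof.* Assume inductively that $\|x^k\|=1$ and $\varphi(x^k)\le\varphi(\hat x)$. Write $x=x^{k+1}$.

Suppose $\|x\|<1$. Then $\psi_k$ has a subgradient of norm at most $\ell/2$ at $x$. Since $1\le\|x-2x^k\|\le3$, convexity and (3.2) give
$$
h(x)+17\ell\le\psi_k(x)\le\psi_k(2x^k)+\tfrac32\ell\le12\ell+h(x)+3\ell+\tfrac32\ell .
$$
This is false, so $\|x\|=1$. On the sphere, $\|x-2x^k\|^2=1+2\|x-x^k\|^2$. The decrease now follows from the first condition in (3.1). ∎

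**Theorem 3.3 (Oracle complexity of Algorithm 1).** Let $r=1$ and $0<\epsilon\le\ell\le1$. With probability at least $1-\beta$, Algorithm 1 returns an $\epsilon$-stationary point $x$ with $\varphi(x)\le\varphi(x^0)$ after
$$
O\big(\ell^{-1/2}\log(n/\beta)+\ell^{3/2}\epsilon^{-2}\log(2/\epsilon)\big)
$$
products.

*Proof.* Project the residual in (3.1) onto the tangent space at $x=x^{k+1}$. For some $s\in\partial h(x)$,
$$
\|P_x(-2\Sigma x+s)\|\le\epsilon/2+4\sigma\|P_xx^k\|\le\epsilon/2+4\sigma\|x-x^k\|.
$$
So the output is $\epsilon$-stationary. Each earlier iteration decreases $\varphi$ by at least $\epsilon^2/(32\sigma)$. By (3.2), there are at most $1+96\sigma\ell/\epsilon^2$ iterations. Lemma 3.1 finishes the proof. ∎

## 4. A working-set method for fixed penalties

For $S\subseteq\{1,\dots,n\}$ with $|S|\ge r$, let $\mathrm{St}(S)$ consist of the points of $\mathrm{St}(n,r)$ whose rows outside $S$ vanish. Define
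$$
\mathcal X=\{X\in\mathrm{St}(n,r):\ \mu\|X\|_1\le3r,\ X\text{ has at most }13r^3/\mu^2\text{ nonzero entries}\}
$$
and $l_X(Y)=-2\langle\Sigma X,Y\rangle+h(Y)$. Since $\Sigma\succeq0$,
$$
\varphi(Y)-\varphi(X)\le l_X(Y)-l_X(X). \tag{4.1}
$$

### 4.1 Algorithm

All minimizations below are global.

**Algorithm 2.** The input is $X^0$, $\eta>0$ and $\beta\in(0,1/2]$.

1. Draw $q=\lceil2\eta^{-2}\log(2n^2/\beta)\rceil$ independent uniform sign vectors $g^t$. Set $\hat\Sigma=q^{-1}\sum_t(\Sigma g^t)(g^t)^\top$.
2. Let $\hat X$ minimize $-\operatorname{tr}(X^\top\hat\Sigma X)+h(X)$ over $\mathcal X$. Let $\bar X$ minimize $l_{X^0}$ over $\mathrm{St}(n,r)$. Let $X^1$ be whichever has the smaller value of $\varphi$.
3. For $k=1,2,\dots$:
   - Let $S_k$ consist of the nonzero rows of $X^k$ and the rows of $\Sigma X^k$ of norm at least $\mu/4$. Query the columns of $\Sigma$ indexed by $S_k$.
   - Let $Y$ minimize $\varphi(Y)+\epsilon\|Y-X^k\|$ over $\mathrm{St}(S_k)$. Return $Y$ if $\|Y-X^k\|\le\mu/4$.
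   - Otherwise, let $X^{k+1}$ minimize $\varphi$ over $\mathrm{St}(S_k)$.

### 4.2 Convergence analysis

**Lemma 4.1.** For $X\in\mathrm{St}(n,r)$, every minimizer of $l_X$ over $\mathrm{St}(S)$ lies in $\mathcal X$. So does every minimizer of $\varphi$ over $\mathrm{St}(S)$.

*Proof.* Let $G=2\Sigma X$, let $Y$ minimize $l_X$, and restrict both to the rows in $S$. Then $\|G\|\le2\sqrt r$. Compare $Y$ with a matrix $E\in\mathrm{St}(S)$ of signed coordinate vectors such that $\langle G,E\rangle\ge0$. This gives $\mu\|Y\|_1\le\langle G,Y\rangle+\mu r\le3r$.

Optimality gives $Z\in\partial h(Y)$ with $(I-YY^\top)(Z-G)=0$. The $(a,b)$ entry of $Y^\top Z$ is at most $\mu\|Ye_a\|_1$ in absolute value. Hence
$$
\|Z\|^2\le\|G\|^2+r\mu^2\|Y\|_1^2\le13r^3 .
$$
Every nonzero entry of $Y$ contributes $\mu^2$ to $\|Z\|^2$, so $Y\in\mathcal X$. Finally, by (4.1), a minimizer $X$ of $\varphi$ on $\mathrm{St}(S)$ also minimizes $l_X$ there. ∎

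Thus every $X^k$ with $k\ge1$ lies in $\mathcal X$. Since $\|\Sigma X^k\|^2\le r$, we have $|S_k|\le29r^3/\mu^2$.

**Lemma 4.2.** Let $\epsilon\ge0$. If $Y$ is $\epsilon$-stationary for the problem restricted to $\mathrm{St}(S_k)$ and $\|Y-X^k\|\le\mu/4$, then $Y$ is $\epsilon$-stationary for (1.1).

*Proof.* For $i\notin S_k$, row $i$ of $Y$ is zero and row $i$ of $2\Sigma Y$ has norm at most $\mu$. Use the latter as row $i$ of the subgradient. These rows add no residual. ∎

**Theorem 4.3 (Oracle complexity of Algorithm 2).** Let $0<\epsilon\le1$, $\Lambda=\log(2n^2/\beta)$ and $\eta=(\Lambda\mu^5\epsilon/r^5)^{1/3}$. Algorithm 2 returns an $\epsilon$-stationary point $Y$ with $\varphi(Y)\le\varphi(X^0)$. With probability at least $1-\beta$, it uses
$$
O\big((r/\mu)^{10/3}\Lambda^{1/3}\epsilon^{-2/3}\big)
$$
products, and $\varphi(Y)\le\min\varphi+18(r\Lambda\epsilon/\mu)^{1/3}$.

*Proof.* By its optimality condition, $Y$ is $\epsilon$-stationary on $\mathrm{St}(S_k)$. Lemma 4.2 therefore applies at termination. Moreover, $\varphi(Y)\le\varphi(X^k)-\epsilon\|Y-X^k\|$, so each nonterminal iteration gains at least $\mu\epsilon/4$. By (4.1), $\varphi(X^1)\le\varphi(X^0)$.

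Next,
$$
\hat\Sigma_{ij}-\Sigma_{ij}=q^{-1}\sum_t\sum_{l\ne j}\Sigma_{il}\,g_l^tg_j^t .
$$
This is a combination of independent signs whose squared coefficients sum to at most $1/q$. By Hoeffding's inequality, all entrywise errors are at most $\eta$ with probability at least $1-\beta$.

On this event, the objective error on $\mathcal X$ is at most $\eta\|X\|_1^2\le9r^2\eta/\mu^2$. Since $\mathcal X$ contains a global minimizer,
$$
\varphi(X^1)-\min\varphi\le18r^2\eta/\mu^2 .
$$
There are thus at most $1+72r^2\eta/(\mu^3\epsilon)$ iterations. The total number of products is
$$
O\big(\Lambda/\eta^2+r^3/\mu^2+r^5\eta/(\mu^5\epsilon)\big).
$$
Substituting $\eta$ gives both claims. ∎

### 4.3 Finite termination for one component

**Lemma 4.4.** For $r=1$, problem (1.1) has finitely many global minimizers.

*Proof.* Suppose two distinct minimizers $x,y$ have the same sign vector $s\in\{-1,0,1\}^n$. On the great circle through them, consider
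$$
\psi(z)=-z^\top\Sigma z+\mu\langle s,z\rangle-\min\varphi .
$$
This is a trigonometric polynomial of degree at most two. It has local minima of value zero at $x$ and $y$. Unless it vanishes identically, these two double zeros exhaust its zeros. In either case $\psi\ge0$ on the circle. But $\psi(-x)=-2\mu\|x\|_1<0$. ∎

**Theorem 4.5.** For every $\mu\in(0,1]$ there is a finite $C(\mu)$ with the following property. For $r=1$ and every $n$, a deterministic algorithm finds an exact stationary point $x$ with $\varphi(x)\le\varphi(x^0)$ using at most $C(\mu)$ products.

*Proof.* In Algorithm 2, omit the sketch and set $x^1=\bar X$. Change the stopping rule as follows. Return $y$ if it is a local minimizer of $\varphi$ on $\mathrm{St}(S_k)$ with $\|y-x^k\|\le\mu/4$ and $\varphi(y)\le\varphi(x^k)$. If no such $y$ exists, continue as before.

Lemma 4.2 shows that the output is stationary. Also $\varphi(x^1)-\min\varphi\le4$. It suffices to show that each nonterminal iteration gains at least some $c(\mu)>0$.

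Suppose not. Then there are restricted problems with matrices $\Sigma_j$, of a common dimension at most $29/\mu^2$, and nonterminal points $x_j$ whose optimality gaps tend to zero. By compactness, assume $(\Sigma_j,x_j)\to(\Sigma_*,x_*)$.

Fix $t\in(0,\mu/4)$. A minimizer of the $j$-th objective on the cap $\|y-x_j\|\le t$ must lie on the boundary of the cap, since otherwise it would satisfy the stopping rule. A limit point of these minimizers is a global minimizer for $\Sigma_*$ at distance $t$ from $x_*$. As $t$ was arbitrary, this contradicts Lemma 4.4. ∎

This argument gives no explicit bound on $C(\mu)$.

## 5. A lower bound for small penalties

In this section $r=1$, and $z$ denotes the variable on the sphere.

**Theorem 5.1.** There are absolute constants $C_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, put $L_\epsilon=\log^{C_0}(1/\epsilon)$, and assume
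$$
n\ge\epsilon^{-C_0},\qquad \epsilon L_\epsilon\le\ell=\mu\sqrt n\le1 .
$$
There is a starting point $z^0$ such that, for every randomized algorithm using at most $\ell^{3/2}\epsilon^{-2}/L_\epsilon$ products, some $0\preceq\Sigma\preceq I$ satisfies
$$
\mathbb P\big(\text{the output $z$ is $\epsilon$-KKT and }\varphi(z)\le\varphi(z^0)+\ell/L_\epsilon\big)\le1/10 .
$$

The instance contains $T\approx\ell^2/\epsilon^2$ hidden sparse vectors. At any acceptable output, alignment with one of them forces alignment with the next. Discovering each new vector takes $m\approx\ell^{-1/2}$ products.

### 5.1 Construction

Set
$$
\delta=\frac1{4\log(1/\epsilon)},\quad n_0=\lfloor\delta^{48}n\rfloor,\quad \ell_0=\mu\sqrt{n_0},\quad \rho=\delta^2\ell_0,\quad p=\delta^{14},\quad\theta_0=\delta^9,\quad\theta_1=\delta^8 .
$$
Then $\delta^{24}\ell/2\le\ell_0\le\delta^{24}$. Let $T=2^J$ be the largest power of two not exceeding $\delta^{30}\ell_0^2/\epsilon^2$, and set
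$$
m=\lfloor\ell_0^{-1/2}\rfloor,\quad q=(T-1)(m-1),\quad d=\lceil p^{-4}T^2m^4\rceil,\quad\omega=\theta_0/\sqrt T,\quad\gamma=1/16 .
$$
Throughout, $C_0$ is large and $\delta$ is below a small absolute constant. In particular,
$$
T\ge2,\qquad J+1\le1/\delta,\qquad\epsilon\le\delta^4\rho\omega\le\delta^{15}\ell_0. \tag{5.1}
$$

**Random data.** Draw the following independently.

- For $t\le T$, a vector $v_t\in\mathbb R^d$ with independent $\mathrm{Bernoulli}(p)/\sqrt{pd}$ entries.
- For $t<T$, a uniform unit vector $u_{t,1}\in\mathbb R^d$ and Haar orthogonal matrices $U_{t,1},\dots,U_{t,m-1}$.
- For $t<T$, two $d\times d$ matrices $W_t,W_t'$ with independent $N(0,1/d)$ entries.

Put $u_{t,j+1}=U_{t,j}u_{t,j}$ and $O_t=U_{t,m-1}\cdots U_{t,1}$. Define
$$
G_t=W_t+\gamma u_{t,1}v_t^\top,\qquad H_t=W_t'+\gamma u_{t,m}v_{t+1}^\top,\qquad\bar H_t=O_t^\top H_t .
$$

Let $\mathcal G$ be the event that, for all $t$:

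- $|\|v_t\|^2-1|\le0.01$ and $\|W_t\|,\|W_t'\|\le3$;
- the matrix $B_t=[W_t,\ O_t^\top W_t',\ u_{t,1}]$ satisfies (2.1) with $\eta=\delta^4$ and $s=\delta^9d$.

The matrix $B_t$ is a Gaussian matrix with its last column normalized. By (F3) and Chernoff's bound, $\mathbb P(\mathcal G)\ge0.99$.

**A quadratic form.** Let $\mathcal L=I+m^2\Delta_m$, where $\Delta_m$ is the Laplacian of the path on $m$ vertices. Put $g_0=m(\mathcal L^{-1})_{11}$ and $g_1=m(\mathcal L^{-1})_{1m}$. By Lemma A.1, $1/e\le g_1\le g_0\le2$.

Write $w=(w_0,x,y)\in\mathbb R^N$. Here $w_0$ is a scalar, $x$ has blocks $x_t\in\mathbb R^d$ for $t\le T$, and $y$ has blocks $y_{t,j}\in\mathbb R^d$ for $t<T$ and $j\le m$. Define a symmetric matrix $Q$ by
$$
\tfrac12w^\top Qw=\rho\Big(\sum_{t<T}\mathcal E_t-w_0\langle b,x\rangle\Big),\qquad b_t=\frac{1-\delta^4}{\sqrt{Td}}\mathbf 1+\omega v_1 1_{t=1},
$$
where
$$
\begin{aligned}
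\mathcal E_t={}&\tfrac12\|y_t\|^2+\tfrac{m^2}2\sum_{j<m}\|y_{t,j+1}-U_{t,j}y_{t,j}\|^2+\tfrac{g_0}2\big(\|x_t\|^2+\|x_{t+1}\|^2\big)\\
&-\sqrt m\,\langle y_{t,1},G_tx_t\rangle-\sqrt m\,\langle y_{t,m},H_tx_{t+1}\rangle .
\end{aligned}
$$
On $\mathcal G$ we have $\|b\|\le2$ and $\|Q\|\le C\rho m^2\le C\delta^2$.

**An embedding.** Define a random vector $R\in\mathbb R^N$ by choosing one of three types uniformly. Unspecified coordinates are zero.

- **(a)** Choose $t$ uniformly. Set $R_0=\theta_0$, and give block $x_t$ independent $N(0,T)$ entries.
- **(b)** Choose $j\in\{0,\dots,J\}$ uniformly, then a uniform dyadic interval $I\subseteq\{1,\dots,T\}$ of length $2^j$. Set $R_0=\theta_1$, and give the blocks $x_t$, $t\in I$, independent $N(0,T/|I|)$ entries.
- **(c)** Choose one coordinate of $x$ uniformly and set it to $3\delta^2\sqrt{Td}$.

Type (c) will produce a threshold, and type (a) will cap the size of each block. Type (b) will prevent mass from concentrating on a few blocks.

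Let $\Psi(a)=\mathbb E[R\,\mathrm{clip}_{\ell_0}(\langle R,a\rangle)]$. Lemma A.2 provides a deterministic $A\in\mathbb R^{n\times N}$, zero outside its first $n_0$ rows, such that $A^\top A=I$ and
$$
\|A^\top\mathrm{clip}_\mu(Aa)-\Psi(a)\|\le\epsilon,\qquad\big|\mu\|Aa\|_1-\ell_0\mathbb E|\langle R,a\rangle|\big|\le\epsilon\qquad(\|a\|\le2). \tag{5.2}
$$
The instance is
$$
\Sigma=\tfrac12A(I-Q)A^\top,\qquad z^0=A(1,0,0).
$$
On $\mathcal G$, it satisfies $0\preceq\Sigma\preceq I$.

### 5.2 KKT points of the instance

**Lemma 5.2.** Assume $\mathcal G$. Let $z$ be an $\epsilon$-KKT point with $\varphi(z)\le\varphi(z^0)+\delta^8\ell_0$, and write $A^\top z=w=(w_0,x,y)$. Then $|\langle v_T,x_T\rangle|\ge\frac12\|x_T\|>0$.

*Proof.* **Step 1: localization.** We have
$$
\varphi(z)+\tfrac12=\tfrac12\|z-Aw\|^2+\tfrac12w^\top Qw+\mu\|z\|_1 . \tag{5.3}
$$
By (5.2), the value of this expression at $z^0$ is at most $\delta^8\ell_0+\epsilon$.

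Lemma A.1 gives $\mathcal E_t\ge\frac14\|y_t\|^2-C(\|x_t\|^2+\|x_{t+1}\|^2)$. Since $\|w\|\le1$, it follows that $\frac12w^\top Qw\ge\rho(\frac14\|y\|^2-C\|x\|)$.

Type (b) with $j=J$ has probability at least $\delta/3$, so $\mathbb E|\langle R,w\rangle|\ge\delta\|x\|/4$. Keeping only the first $n_0$ coordinates of $z$,
$$
\mu\|z\|_1\ge\mu\|Aw\|_1-\ell_0\|z-Aw\|\ge\tfrac14\delta\ell_0\|x\|-\epsilon-\ell_0^2-\tfrac14\|z-Aw\|^2 .
$$
Together these estimates yield
$$
\tfrac14\|z-Aw\|^2+\tfrac14\rho\|y\|^2+\tfrac15\delta\ell_0\|x\|\le3\delta^8\ell_0 .
$$
Hence $\|x\|=O(\delta^7)$ and $w_0^2=1-O(\delta^6)$. Replacing $z$ by $-z$ if necessary, assume $1-O(\delta^6)\le w_0\le1$. Equation (5.3) also gives $\mu\|z\|_1=O(\delta^2)$.

**Step 2: the reduced equation.** There are $z'$ and $s\in\partial h(z')$ with
$$
\|z-z'\|\le\epsilon,\qquad \|2\Sigma z-s-\lambda z\|\le2\epsilon,\qquad \lambda=\langle z,2\Sigma z-s\rangle .
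$$
Step 1 gives $\lambda=1+O(\delta^2)$. Since $\lambda>0$, we have $\lambda z'=\mathrm{prox}_h(\lambda z'+s)$. Nonexpansiveness then gives $\|\lambda z-\mathrm{prox}_h(2\Sigma z)\|\le6\epsilon$.

Put $a=(I-Q)w$, so that $2\Sigma z=Aa$, and put $\nu=(\lambda-1)/\rho$. Applying $A^\top$ and (5.2), we obtain
$$
\|Qw+\rho\nu w+\Psi(a)\|\le7\epsilon . \tag{5.4}
$$
In the zeroth coordinate, $(Qw)_0=O(\rho\delta^7)$ and $|\Psi_0(a)|\le\theta_1\ell_0=\rho\delta^6$. Thus $\nu=O(\delta^6)$ and $a_0=1+O(\delta^6)$.

**Step 3: the block equations.** Define
$$
\xi_t=a_{x_t}/\omega,\quad \xi_t'=x_t/\omega,\quad K=\max_t\|\xi_t\|,\quad K'=\max_t\|\xi'_t\|,
$$
and $\tilde y_{t,j}=(U_{t,j-1}\cdots U_{t,1})^\top y_{t,j}$. Since $\Psi$ has no $y$-component, (5.4) and (5.1) give
$$
((\mathcal L+\nu I)\otimes I)\tilde y_t=\sqrt m\,(e_1\otimes G_tx_t+e_m\otimes\bar H_tx_{t+1})+O(\delta^4\omega).
$$
By Lemma A.1, $\|y_t\|\le C\omega(1+K')$. Treating $\nu\tilde y_t$ as an error, the same lemma gives
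$$
\sqrt m\,\tilde y_{t,1}=g_0G_tx_t+g_1\bar H_tx_{t+1}+O(\delta^4\omega(1+K')).
$$
The formula for $\sqrt m\,\tilde y_{t,m}$ has $g_0$ and $g_1$ exchanged. Consequently,
$$
(Qw)_{x_t}/(\rho\omega)=-f_t(\xi')-w_0b_t/\omega+O(\delta^4(1+K')),
$$
where
$$
\begin{aligned}
f_t(\xi)={}&1_{t<T}\big[g_0(G_t^\top G_t-I)\xi_t+g_1G_t^\top\bar H_t\xi_{t+1}\big]\\
&+1_{t>1}\big[g_0(\bar H_{t-1}^\top\bar H_{t-1}-I)\xi_t+g_1\bar H_{t-1}^\top G_{t-1}\xi_{t-1}\big].
\end{aligned}
$$
Because $a-w=-Qw$, we get
$$
\|\xi_t-\xi'_t\|\le C\rho(K'+\delta^{-9})\le\delta^4(1+K'). \tag{5.5}
$$
In particular, $1+K'\le2(1+K)$.

We next compute $\Psi$. With $g\sim N(0,1)$, put
$$
\pi(\theta,s)=\mathbb P(|\theta a_0+sg|\le\ell_0),\qquad s_I=\theta_0\Big(\frac1{|I|}\sum_{t\in I}\|\xi_t\|^2\Big)^{1/2}.
$$
By Gaussian integration by parts, types (a) and (b) contribute $\rho\omega D_t\xi_t$ to block $x_t$ of $\Psi(a)$, where
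$$
D_t=\frac1{3\rho}\Big[\pi(\theta_0,s_{\{t\}})+\frac1{J+1}\sum_{\text{dyadic }I\ni t}\pi(\theta_1,s_I)\Big]\ge0 .
$$
Type (c) contributes $\rho\omega\delta^{-2}(pd)^{-1/2}\mathrm{clip}_1(\xi_t/\kappa)$, where $\kappa=\ell_0/(3\delta^{11}\sqrt d)$. Note that $\kappa\sqrt d\le\delta^{13}$.

Thus (5.4) becomes
$$
D_t\xi_t+F(\xi_t)=f_t(\xi)+w_0v_11_{t=1}+O(\delta^4(1+K)), \tag{5.6}
$$
where $F$ acts coordinatewise by
$$
F(s)=\frac{\mathrm{clip}_1(s/\kappa)-(1-\delta^4)w_0}{\delta^2\sqrt{pd}} .
$$
The definition gives
$$
F\le\frac{2\delta^2}{\sqrt{pd}},\qquad F(s)\ge\frac{\delta^2}{\sqrt{pd}}\ \ (s\ge\kappa),\qquad F(s)\le-\frac{\delta^{-2}}{\sqrt{pd}}\ \ (s\le-\kappa). \tag{5.7}
$$
Also, $sF(s)$ can be negative only for $0<s<\kappa$. Hence $\langle\xi_t,F(\xi_t)\rangle\ge-\kappa\sqrt d\,\delta^{-9}\ge-\delta^4$.

**Step 4: all blocks are bounded.** For $\theta\in\{\theta_0,\theta_1\}$, bounding the Gaussian density gives
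$$
\pi(\theta,s)\ge c\ell_0\quad(\theta\le s\le2),\qquad \pi(\theta,s)\le\delta^6\ell_0\quad(s\le\delta\theta). \tag{5.8}
$$
The second bound follows from $\pi(\theta,s)\le(2\ell_0/s)e^{-\theta^2/(8s^2)}$.

Suppose $K=\|\xi_t\|\ge1$. The inner product of (5.6) with $\xi_t$ gives $D_t\le C$. We show that $D_t$ must be much larger.

If $s_{\{t\}}\le2$, then $\pi(\theta_0,s_{\{t\}})\ge c\ell_0$. Otherwise, let $I$ be the smallest dyadic interval containing $t$ with $s_I\le2$. It exists because $\|a\|\le2$. Its half containing $t$ has value above $2$, so $s_I\ge\sqrt2$ and $\pi(\theta_1,s_I)\ge c\ell_0$. In both cases $D_t\ge c/\delta$, a contradiction.

So $K<1$, and every $s_I$ is at most $\theta_0=\delta\theta_1$. By (5.8),
$$
\|\xi_t\|\le\delta\quad\Longrightarrow\quad D_t\le\delta^4. \tag{5.9}
$$

**Step 5: all blocks are nearly sparse.** The right side of (5.6) now has norm $O(1)$. On coordinates where $|\xi_{t,i}|\ge\kappa$, the two terms on the left have the same sign. By (5.7), there are at most $C\delta^{-4}pd=C\delta^{10}d$ such coordinates, and at most $C\delta^4pd$ of them are negative. The rest of $\xi_t$ has norm at most $\delta^{13}$. Since the entries of $v_t$ lie in $[0,(pd)^{-1/2}]$,
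$$
\alpha_t:=\langle v_t,\xi_t\rangle\ge-C\delta^2 .
$$

Observe that $G_te=B_t(e,0,\gamma\langle v_t,e\rangle)$ and $\bar H_te=B_t(0,e,\gamma\langle v_{t+1},e\rangle)$. Apply (2.1) to the sparse parts of the vectors in (5.6). For $e\in\{v_t,\xi_t\}$, this gives
$$
\langle e,D_t\xi_t+F(\xi_t)\rangle=\Gamma_t\langle e,v_t\rangle+O(\delta^4), \tag{5.10}
$$
where $\alpha_0=\alpha_{T+1}=0$ and
$$
\Gamma_t=\gamma^2\big[g_1(\alpha_{t-1}+\alpha_{t+1})+(1_{t>1}+1_{t<T})g_0\alpha_t\big]+w_01_{t=1}.
$$

**Step 6: propagation.** Suppose $t=1$ or $\alpha_{t-1}\ge\delta/2$. Then $\Gamma_t\ge c\delta$. Taking $e=v_t$ in (5.10) and using (5.7),
$$
D_t\alpha_t\ge0.99\,\Gamma_t-O(\delta^2)\ge0.9\,\Gamma_t .
$$
Thus $0<\alpha_t\le2$ and $D_t\ge c\delta$. By (5.9), $\|\xi_t\|>\delta$.

Taking $e=\xi_t$ gives $D_t\|\xi_t\|^2\le\Gamma_t\alpha_t+O(\delta^4)$. Multiplying by $\alpha_t/\Gamma_t$, we obtain
$$
0.9\|\xi_t\|^2\le\alpha_t^2+O(\delta^3).
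$$
Hence $\alpha_t\ge0.9\|\xi_t\|>\delta/2$. By induction, this holds at $t=T$. Estimate (5.5) transfers the conclusion to $x_T=\omega\xi'_T$. ∎

### 5.3 Overall oracle complexity

The next lemma is proved in Appendix B.

**Lemma 5.3.** Let an algorithm adaptively query $z^1,\dots,z^q$ on the random instance. With probability at least $0.99$, the projection of $v_T$ onto the span of the $x_T$-blocks of $A^\top z^1,\dots,A^\top z^q$ has norm at most $4\sqrt p$.

*Proof of Theorem 5.1.* For large $C_0$,
$$
q\ge c\delta^{66}\ell^{3/2}\epsilon^{-2}>\ell^{3/2}\epsilon^{-2}/L_\epsilon,\qquad \delta^8\ell_0\ge\ell/L_\epsilon .
$$
Extend the algorithm arbitrarily to matrices outside the class, and count its output as a final query. It then makes at most $q$ queries.

Since $4\sqrt p<1/2$, Lemmas 5.2 and 5.3 show that $\mathcal G$ and success occur together with probability at most $0.01$. As $\mathbb P(\mathcal G)\ge0.99$, some instance in $\mathcal G$ has success probability at most $1/10$. ∎

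## 6. Conclusions

For one component, in the range of Theorem 5.1, finding an $\epsilon$-stationary or $\epsilon$-KKT point no worse than the starting point takes $\tilde\Theta((\mu\sqrt n)^{3/2}\epsilon^{-2})$ products. For fixed $\mu$, the count falls to $\tilde O(\epsilon^{-2/3})$ for every fixed $r$, and to a constant for $r=1$.

The logarithmic losses in the lower bound are large and have not been optimized. The bound also says nothing about KKT points with unrestricted objective value. We have not determined the optimal randomized exponent for fixed $\mu$ and $r\ge2$, or the growth of $C(\mu)$.

## References

1. K. Deng, J. Hu, J. Wu, Z. Wen. Oracle complexities of augmented Lagrangian methods for nonsmooth manifold optimization. arXiv:2404.05121.
2. S. Chen, S. Ma, A. M.-C. So, T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.*, 2020.
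3. W. Si, Z. Deng, W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301.
4. M. Xu, B. Jiang, Y.-F. Liu, A. M.-C. So. On the oracle complexity of a Riemannian inexact augmented Lagrangian method for Riemannian nonsmooth composite problems. arXiv:2410.00482.
5. M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. *JMLR*, 2010.
6. W. Kong, J. G. Melo, R. D. C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. *SIAM J. Optim.*, 2019.
7. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
8. H. Hamaguchi, N. Marumo, A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.
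9. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
10. Y. Deshpande, A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.*, 2015.
11. H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.
12. C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. *Appl. Numer. Math.*, 2007.
13. R. Tibshirani et al. Strong rules for discarding predictors in lasso-type problems. *JRSS B*, 2012.
14. J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*, 1994.
15. J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.
16. A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
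17. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
18. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## Appendix A. Technical lemmas

**Lemma A.1.** For $f\in\mathbb R^m$ and $i\in\{1,m\}$, we have $mf_i^2\le2f^\top\mathcal Lf$ and $\sqrt m\,\|\mathcal L^{-1}e_i\|\le\sqrt2$. Moreover, $1/e\le g_1\le g_0\le2$.

*Proof.* Sum the inequality $f_i^2\le2f_j^2+2m\sum_l(f_{l+1}-f_l)^2$ over $j$. This proves the first claim, which is equivalent to $m(\mathcal L^{-1})_{ii}\le2$. The second claim follows because $\mathcal L\succeq I$.

Now let $f=m\mathcal L^{-1}e_1$. It is nonnegative because $\mathcal L$ is an M-matrix. Summing rows of $\mathcal Lf=me_1$ gives
$$
\sum_jf_j=m,\qquad m^2(f_j-f_{j+1})=\sum_{l>j}f_l .
$$
Thus $f$ is nonincreasing, $f_1\ge1$, and $f_j\le(1+1/m)f_{j+1}$. So $g_0=f_1\ge f_m=g_1\ge1/e$. ∎

**Lemma A.2.** A matrix $A$ with the properties stated in Section 5.1 exists.

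*Proof.* We have $\mathbb ERR^\top\preceq\frac34I$ and $\mathbb E\|R\|^4\le CN^4$. Draw $n_1=n_0-N$ independent copies $R_i$. Symmetrization and the contraction principle [18, Theorem 4.12] give, for each coordinate $j$,
$$
\mathbb E\sup_{\|a\|\le2}\Big|\frac1{n_1}\sum_iR_{ij}\,\mathrm{clip}_{\ell_0}(\langle R_i,a\rangle)-\Psi_j(a)\Big|\le C\Big(\frac{\mathbb E\|R\|^4}{n_1}\Big)^{1/2}.
$$
Here each summand is a 1-Lipschitz function of $R_{ij}\langle R_i,a\rangle$ that vanishes at zero. The same argument controls the empirical mean of $|\langle R,a\rangle|$. A second-moment bound controls the empirical covariance.

By Markov's inequality, some sample makes all three errors at most $CN^3/\sqrt{n_1}$. Let $A_1$ have rows $R_i^\top/\sqrt{n_0}$ for this sample. Since $N\le\epsilon^{-C}$ and $C_0$ is large, $A_1^\top A_1\preceq I$. Form $A$ by appending the $N$ rows of $(I-A_1^\top A_1)^{1/2}$, followed by zero rows.

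The appended rows, and the replacement of $n_1$ by $n_0$, add errors of at most $CN^3/\sqrt{n_0}$. For large $C_0$, the total error is below $\epsilon$. ∎

**Lemma A.3.** Let $U_1,\dots,U_{m-1}$ be independent Haar matrices, let $u_1$ be an independent uniform unit vector, and put $u_{j+1}=U_ju_j$. In each round, a player submits $y_1,\dots,y_m$ and receives all $U_jy_j$ and $U_j^\top y_{j+1}$. After round $k$, it is told $u_1$.

Suppose $D=m(k+m-1)<d$. With probability at least $1-5^De^{-2pd}$, both of the following have norm at most $4\sqrt p$:

- the projection of $u_1$ onto the span of the first $k$ vectors $y_1$;
- the projection of $u_m$ onto the span of the first $k+m-1$ vectors $y_m$.

*Proof.* We disclose extra information. Maintain subspaces $E_j$, initially zero, with $U_jE_j=E_{j+1}$ and with $U_j|_{E_j}$ disclosed.

To *insert* $y_j$, choose a unit vector $e\perp E_j$ with $y_j\in E_j+\mathbb Re$. Disclose its successive images and preimages along the chain, and add them to the subspaces. Each matrix is evaluated at a vector determined by earlier information. So the restrictions $E_j^\perp\to E_{j+1}^\perp$ remain conditionally independent uniform isometries.

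In the first $k$ rounds, insert all queries. The vector $u_1$ is independent of this process. Its projection onto $E_1$ therefore has the same norm distribution as the first $\dim E_1$ coordinates of a uniform unit vector.

In round $k+j$, assume that $U_1,\dots,U_{j-1}$ and $u_j$ have been disclosed. Insert $y_{j+1},\dots,y_m$ using only $U_{j+1},\dots,U_{m-1}$. Then disclose all of $U_j$. This answers every query of the round.

The projection of $u_{j+1}$ onto the old $E_{j+1}$ has the same norm as that of $u_j$ onto $E_j$. Its remaining component has a uniform direction in the orthogonal complement, independent of the new insertions. Thus the distributional statement above passes from $(u_j,E_j)$ to $(u_{j+1},E_{j+1})$, and the projection norm does not decrease.

At the end, $E_m$ contains every query $y_m$ and has dimension at most $D$. Apply (F4) with $t=2\sqrt p$. ∎

## Appendix B. The proof of Lemma 5.3

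Fix the algorithm's random seed.

**A stronger oracle.** Disclose $A$ and $v_1$. In each round, let the algorithm submit all blocks $x_t,y_{t,j}$ and receive
$$
G_tx_t,\quad G_t^\top y_{t,1},\quad H_tx_{t+1},\quad H_t^\top y_{t,m},\quad U_{t,j}y_{t,j},\quad U_{t,j}^\top y_{t,j+1}.
$$
These determine the product with $\Sigma$. By linearity, we may assume that successive queries in each block are orthonormal.

For each spiked matrix $G=W+\gamma uv^\top$, replace the answers to a right query $x$ and a left query $y$ by
$$
\gamma\sqrt d\,\langle v,x\rangle u+g,\qquad\gamma\sqrt d\,\langle u,y\rangle v+g', \tag{B.1}
$$
where $g,g'$ are fresh standard Gaussian vectors.

These answers can simulate the original ones. Process the queries one at a time, and let $\Pi$ project onto the span of the earlier left queries. Then $\Pi Gx$ is already known. Given the past and all planted vectors, $(I-\Pi)Wx$ has the law of $(I-\Pi)g/\sqrt d$, because $x$ is a unit vector orthogonal to earlier right queries. Left queries are symmetric. We therefore work with (B.1).

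**Deadlines.** Put $N_t=(t-1)(m-1)$, so that $N_T=q$. Assign blocks and deadlines as follows.

| Vector | Block | Deadline |
|---|---|---|
| $v_t$ | $x_t$ | $N_t$ |
| $u_{t,1}$ | $y_{t,1}$ | $N_t$ |
| $u_{t,m}$ | $y_{t,m}$ | $N_{t+1}$ |

A vector *fails* if, at some round no later than its deadline, its projection onto the span of the queries in its block has norm above $4\sqrt p$. We bound the probability that each vector is among the first to fail.

**Scalar answers.** Relative to a planted vector $e$, an answer in (B.1) has one of two forms. A *vector answer* is $\tau e+g$, where $\tau$ depends only on the query and the other factor $e'$ of the spike. A *scalar answer* is $b\hat e+g$, where $\hat e$ is a unit vector along $e'$ and only $b$ depends on $e$. Always $|b|\le\sqrt{d/p}\le d/2-1$.

Replace $b$ by a fresh uniform variable on $[-d/2,d/2]$. At an answer whose $\hat e$-coordinate is $o$, the ratio of the original density to the new one is at most
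$$
d\Big/\int_{-1}^1\exp\big((o-b)s-s^2/2\big)\,ds\le d .
$$
If at most $2q$ answers are replaced, the joint laws of the hidden data and the transcript therefore satisfy
$$
\mathbb P\le d^{2q}\,\tilde{\mathbb P}. \tag{B.2}
$$

**Case 1: $v=v_t$, with $t\ge2$, fails first.** Condition on all other planted vectors and on all Haar matrices. The at most two vectors paired with $v$ in a spike have deadline $N_t$. Over the rounds before the first failure, the vector answers for $v$ thus satisfy
$$
\sum\tau_i^2\le2\gamma^2d\cdot16p=pd/8=:\Theta .
$$

Stop the game as soon as the submitted queries would make this sum exceed $\Theta$, or when the queries of round $N_t$ are submitted. Record those last queries without answering them. The stopped game still contains the failure in question. Let $\tilde{\mathbb P}$ be its law with the scalar answers for $v$ replaced.

Append one vector answer so that $\sum\tau_i^2=\Theta$. Write $o_i$ for the vector answers and put $Y=\sum\tau_io_i$. Each $\tau_i$ is determined before its noise is drawn. The Gaussian exponential martingale then shows that, under both laws,
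$$
Y=\Theta v+\sqrt\Theta\,Z,
$$
where $Z$ is standard Gaussian and independent of $v$.

Under $\tilde{\mathbb P}$, the likelihood of $v$ is proportional to $\exp(\langle Y,v\rangle-\Theta\|v\|^2/2)$. Given the transcript, the coordinates of $v$ are therefore independent, with means
$$
\bar v_j=\frac{\pi_j}{\sqrt{pd}},\qquad\pi_j=\frac{pL_j}{1-p+pL_j},\qquad L_j=\exp\Big(\frac{Y_j}{\sqrt{pd}}-\frac1{16}\Big).
$$

Regard $\bar v$ as this function of $Y$ under both laws. The $\pi_j$ are independent and lie in $[0,1]$. Since $\mathbb EL_j^2\le e^{3/8}$, we have $\mathbb E\pi_j^2\le2p^2$. Hoeffding's inequality gives
$$
\mathbb P(\|\bar v\|>2\sqrt p)\le e^{-8p^4d}.
$$

Let $\Pi$ project onto the span of the queries in block $x_t$. It has rank at most $q$ and is determined by the transcript. For each unit vector $e$ in its range, Hoeffding's inequality gives
$$
\tilde{\mathbb P}\big(\langle e,v-\bar v\rangle>\sqrt p\mid\text{transcript}\big)\le\exp(-2p^2d).
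$$
By (F4) and (B.2), the probability of Case 1 is at most
$$
e^{-8p^4d}+d^{2q}5^qe^{-2p^2d}. \tag{B.3}
$$

**Case 2: $u_{t,1}$ or $u_{t,m}$ fails first.** Condition on all the $v_s$, and on all $u_{s,j},U_{s,j}$ with $s\ne t$. Call an answer *counted* if it comes from $G_t$ by round $N_t$, or from $H_t$ by round $N_{t+1}$.

These rounds are the deadlines of $v_t$ and $v_{t+1}$. So, before the first failure, the counted vector answers for $u_{t,1}$ and $u_{t,m}$ satisfy $\sum\tau_i^2\le\Theta$. Stop the game as in Case 1, with final round $N_{t+1}$.

Let $\tilde{\mathbb P}$ be the law with the counted scalar answers replaced. Let $\mathbb P_0$ also replace the counted vector answers by pure noise. Since the $u_{t,j}$ are unit vectors, the exponential martingale gives
$$
\mathbb E_0\big[(d\tilde{\mathbb P}/d\mathbb P_0)^2\big]\le e^\Theta .
$$

Under $\mathbb P_0$, the first $N_t$ rounds involve chain $t$ only through products with the $U_{t,j}$. Later answers can be simulated from such products and $u_{t,1}$. By Lemma A.3, the $\mathbb P_0$-probability that either vector fails is at most $5^{mq}e^{-2pd}$. By Cauchy–Schwarz and (B.2), the probability of Case 2 is at most
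$$
d^{2q}e^{pd/16}\,5^{mq/2}e^{-pd}. \tag{B.4}
$$

Finally, $q\le Tm$ and $d=\lceil p^{-4}T^2m^4\rceil$. For small $\delta$, the sum of (B.3) and (B.4) over all $t$ is below $0.01$. Outside this event no vector fails. In particular, $v_T$ does not fail by its deadline $q$, which is the claim. ∎
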